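# The Large-Sample Limit in Total Variation of the Filtered-Variate Dirichlet Distribution Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickey, Garthwaite, and Bian (1989) estimate a distribution on $R^k$ by the law of a Dirichlet-weighted average of $n$ dilated sample points. For compactly supported populations, they found its weak limit when the total Dirichlet parameter $\theta$ tends to a finite value. We determine its behavior in total variation, simultaneously for all $\theta>0$, for every population with a density and a finite variance. With probability one, the distance between the estimate and its population counterpart is $\Psi_k(\theta\log n)+o(1)$, uniformly in $\theta$, where $\Psi_k$ is an explicit function depending only on the dimension. It follows that, for a nonnormal population density with all moments finite, the estimate is consistent in total variation if and only if $\theta\to0$ and $\theta\log n\to\infty$. If the density $f$ also satisfies $\int(1+|x|)|\nabla f|<\infty$, the smallest error attainable by any choice of $\theta$ is asymptotic to an explicit positive constant times $\log\log n/\log n$.

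## 1. INTRODUCTION

The empirical distribution of a sample from a continuous population converges weakly to the population, yet remains at total variation distance one from it. So the merit of a continuous-type estimate cannot be seen from weak convergence alone. For kernel estimates, Devroye (1983) settled the matter in total variation: the bandwidth $h$ must satisfy $h\to0$ and $nh^k\to\infty$, and these conditions suffice.

A quite different estimate was proposed by Dickey, Garthwaite, and Bian (1989), cited below as DGB. They dilate the data about the sample mean and take the distribution of an average of the dilated points, with symmetric Dirichlet weights of common parameter $\beta$. Write $\theta=n\beta$. For a fixed sample, the estimate tends to the empirical distribution as $\theta\to0$ and to a normal distribution as $\theta\to\infty$ (their Theorem 4.1). For increasing samples from a compactly supported population $\Pi$, with $\theta$ tending to a finite limit, it converges weakly to the law $T_\theta\Pi$ of a dilated Dirichlet-process mean (their Theorem 8.2). They remark that consistency holds if $\theta$ goes to zero fast enough, and leave the choice of $\beta$ for further work.

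Dirichlet-process means have since been studied extensively. Cifarelli and Regazzini (1990) found their distribution functions, Lijoi and Regazzini (2004) proved absolute continuity for vectors of means, and Letac and Piccioni (2018) established weak continuity in $\theta$, including at $\theta=0$. Guglielmi and Tweedie (2001) proved convergence in total variation of a Markov chain approximation, for a fixed parameter measure. For empirical parameter measures, the literature centers on the Bayesian bootstrap of Rubin (1981), the case $\beta=1$; see Lo (1987), Weng (1989), Gasparini (1995), and Choudhuri (1998). The closest result on densities known to us is that of Rzeszut and Wojciechowski (2025). For $k=1$ and $\beta=1$, they bound the distance to the normal density in all Schwartz seminorms, which in that case is finer than what we prove. We know of no earlier result on the density of the estimate as $n\to\infty$ with $\theta\to0$. This is the range in which it can be consistent for a general population.

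Let $E_1,E_2,\ldots$ be independent standard exponential variables, and define

$$\Psi_k(\lambda)=\mathbb P\Big[\max_{1\le m\le k}\ \frac1m\sum_{i=1}^m(k+1-i)E_i>\lambda\Big],\qquad 0\le\lambda\le\infty. \tag{1.1}$$

For example, $\Psi_1(\lambda)=e^{-\lambda}$ and $\Psi_2(\lambda)=e^{-\lambda/2}+e^{-3\lambda/2}-e^{-2\lambda}$. Let $T_\theta F_n$ denote the estimate. Our main result, Theorem 7.1, is that for any population with a density and a finite variance,

$$\sup_{\theta>0}\ \big|\,d_{TV}(T_\theta F_n,\,T_\theta\Pi)-\Psi_k(\theta\log n)\,\big|\ \longrightarrow\ 0\qquad\text{with probability one.} \tag{1.2}$$

For bounded $\theta$, a finite mean is enough. Thus the weak limit of DGB is a limit in total variation exactly when $\theta\log n\to\infty$. When $\theta\log n\to\lambda<\infty$, a fraction $\Psi_k(\lambda)$ of the estimate collects on a set of vanishing volume, and the remainder reproduces the population density. Because (1.2) is uniform, $\theta$ may be chosen from the data in any manner.

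Section 2 sets out the notation, and Section 3 treats $\theta$ bounded away from zero. Sections 4, 5, and 6 separate the estimate into a smooth part and a part made of spikes. The limit theorem and the consistency criterion are proved in Section 7, and the best rate is found in Section 8.

## 2. THE ESTIMATE AS A RANDOM MEAN

Let $X_1,X_2,\ldots$ be independent with distribution $\Pi$ on $R^k$, having finite mean $\mu$. Let $F_n$ and $\bar X$ be the empirical distribution and mean of the first $n$.

We use the representation of the Dirichlet process (Ferguson 1973) given by Sethuraman (1994). For $\theta>0$, put

$$r_0=1,\qquad r_i=\exp\{-(E_1+\cdots+E_i)/\theta\},\qquad p_i=r_{i-1}-r_i .$$

If $\xi_1,\xi_2,\ldots$ are independent draws from $F$, independent of the $E_i$, then $\sum p_i\delta_{\xi_i}$ is a Dirichlet process with parameter measure $\theta F$. For $F$ with finite mean $\mu_F$, define

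$$Y=\sum_{i\ge1}p_i\xi_i,\qquad M_\theta F=\text{law of }Y,\qquad T_\theta F=\text{law of }\ \mu_F+(1+\theta)^{1/2}(Y-\mu_F). \tag{2.1}$$

The law $M_\theta F_n$ is that of $\sum w_jX_j$, with the data fixed and $\mathbf w\sim D(\beta\mathbf 1_n)$, $\beta=\theta/n$. So $T_\theta F_n$ is the estimate of DGB. We set $T_0F=F$. When the variance is finite, $T_\infty F$ is the normal distribution with the mean and variance of $F$.

Write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We identify absolutely continuous measures with their densities, and write $[\nu]_+$ for the mass of the positive part of a signed measure $\nu$. The functional $[\,\cdot\,]_+$ is sublinear, and $[P-Q]_+=d_{TV}(P,Q)$ for probability measures. Except where the sampling variation is explicitly considered, probabilities and expectations are conditional on the data.

Let $W$ be the Wasserstein distance of order one. Coupling the $\xi_i$ term by term, and comparing $Y$ with $\xi_1$, we obtain

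$$W(M_\theta F,M_\theta F')\le W(F,F'),\qquad W(M_\theta F,F)\le 2\theta\int|x|\,dF. \tag{2.2}$$

Also $W(F_n,\Pi)\to0$ with probability one, by the strong law.

The function $\Psi=\Psi_k$ is continuous and decreasing, with $\Psi(0)=1$ and $\Psi(\infty)=0$, and is positive at every finite argument. The term $m=1$ in (1.1) has tail $e^{-\lambda/k}$. The $m$th term is at most $k(E_1+\cdots+E_m)/m$, whose tail is $O(\lambda^{m-1}e^{-m\lambda/k})$. Hence

$$\Psi(\lambda)\sim e^{-\lambda/k}\qquad(\lambda\to\infty). \tag{2.3}$$

## 3. TOTAL PARAMETER BOUNDED AWAY FROM ZERO

In this range the weights alone supply enough smoothing, and the population need not have a density. We follow the classical route from weak convergence to convergence in total variation, by way of equicontinuity under translation.

**Lemma 3.1** Fix $0<\gamma<1$. Let $(V_0,\ldots,V_k)\sim D(\alpha_0,\ldots,\alpha_k)$, where $\theta\ge\gamma$ and each $\alpha_i\in[\gamma\theta,\theta]$. The total variation distance between the law of $(1+\theta)^{1/2}(V_1,\ldots,V_k)$ and its translate by $u$ tends to zero as $u\to0$, uniformly in the parameters.

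**Proof.** For $\theta\le3/\gamma$, the densities form a compact subset of $L^1$, by Scheffé's lemma. Translation is uniformly continuous on such a set.

For $\theta>3/\gamma$, every $\alpha_i>3$. The density $g$ of $(V_1,\ldots,V_k)$ is then continuously differentiable on $R^k$, with

$$\partial_i\log g=(\alpha_i-1)/V_i-(\alpha_0-1)/V_0$$

on the open simplex. Put $\alpha=\sum\alpha_i$. The variable $(\alpha_i-1)/V_i$ has mean $\alpha-1$ and variance

$$(\alpha-1)(\alpha-\alpha_i)/(\alpha_i-2)\le3(k+1)^2\theta/\gamma .$$

So $\|\partial_ig\|_1=O(\theta^{1/2})$, and the rescaled density has a gradient bounded in $L^1$. ∎

**Theorem 3.1** Suppose $\Pi$ has a finite mean and is not concentrated on a hyperplane. Then $\theta\mapsto T_\theta\Pi$ is continuous in total variation on $(0,\infty)$. With probability one, $d_{TV}(T_\theta F_n,T_\theta\Pi)\to0$ uniformly on compact subsets of $(0,\infty)$. If $\Pi$ has a finite variance, the continuity extends to $\theta=\infty$, and the convergence is uniform on $[\theta_1,\infty)$ for every $\theta_1>0$.

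**Proof.** Let $W(F^{(n)},\Pi)\to0$ and $\theta_n\to\theta\in(0,\infty]$. If $\theta=\infty$, suppose also that the second moments converge to those of $\Pi$. We show that $T_{\theta_n}F^{(n)}\to T_\theta\Pi$ in total variation. All the assertions then follow by applying this, along subsequences, to $F^{(n)}=F_n$ and to $F^{(n)}=\Pi$.

We first check weak convergence. For finite $\theta$, it follows from (2.2) and the fact that $\mathbb E\sum_i|p_i(\theta_n)-p_i(\theta)|\to0$, by Scheffé's lemma.

For $\theta=\infty$, write the Dirichlet process as a gamma process $\mathcal G$ divided by its total mass. That mass, divided by $\theta_n$, tends to one in probability. If $\mu_n$ is the mean of $F^{(n)}$, then $\theta_n^{-1/2}\int(x-\mu_n)\,d\mathcal G$ has characteristic function

$$\exp\Big\{-\theta_n\int\log\big[1-i\theta_n^{-1/2}\,t^T(x-\mu_n)\big]\,dF^{(n)}\Big\}.$$

For real $v$, we have $|\log(1-iv)+iv-v^2/2|\le C\min(v^2,|v|^3)$. Since $|x|^2$ is uniformly integrable under the $F^{(n)}$, the limit is the required normal characteristic function.

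Next, choose $k+1$ affinely independent points in the support of $\Pi$, and disjoint open balls $U_0,\ldots,U_k$ around them. Take the balls so small that the matrices $(y_1-y_0,\ldots,y_k-y_0)$, with $y_i\in\bar U_i$, have uniformly bounded inverses. For some $\gamma>0$ and all large $n$, we have $\theta_n\ge\gamma$ and $F^{(n)}(U_i)\ge\gamma$. Splitting the gamma process over the balls and their complement gives

$$Y=(1-s)\,y_*+s\sum_{i=0}^kV_iy_i .$$

Here $s$ is the Dirichlet-process mass of $\bigcup U_i$, and $y_i\in\bar U_i$ and $y_*$ are the means of the normalized restrictions. The vector $V$ is Dirichlet with parameters $\theta_nF^{(n)}(U_i)$, and is independent of $(s,y_*,y_0,\ldots,y_k)$.

Given the latter variables, a translation of $(1+\theta_n)^{1/2}Y$ by $u$ is a translation of $(1+\theta_n)^{1/2}(V_1,\ldots,V_k)$ by at most $C|u|/s$. The variables $1/s$ are tight, because $s$ has a beta distribution (or equals one) with mean at least $\gamma$ and total parameter $\theta_n\ge\gamma$. By Lemma 3.1, the laws $T_{\theta_n}F^{(n)}$, for large $n$, are equicontinuous in total variation under translation. Their weak limit satisfies the same bound.

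Convolution with a normal distribution of sufficiently small variance therefore moves each of these laws by at most a prescribed $\varepsilon$. The convolved laws converge in total variation, by weak convergence and Scheffé's lemma. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

A population concentrated on a hyperplane is treated by working in the affine hull of its support. So for a positive limiting $\theta$, Theorem 3.1 already strengthens the mode of convergence in Theorem 8.2 of DGB, and removes its compactness assumption.

## 4. THE FIRST $k$ WEIGHTS

From now on, **$\Pi$ has a density $f$ and a finite mean.** Fix a positive integer $\theta_0$, and consider $0<\theta\le\theta_0$. Constants $C$ may depend on $k$, $\theta_0$, and $\Pi$, while exponents $c$ depend only on $k$. Both may change from line to line, and $n$ is taken to be large. "Eventually" means with probability one, for all $n$ beyond an index that does not depend on $\theta$.

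The vector $r=(r_1,\ldots,r_k)$ has a distribution $\pi_\theta$ with density

$$g_\theta(r)=\frac{\theta^kr_k^\theta}{r_1\cdots r_k}\qquad\text{on }\ \Delta=\{1>r_1>\cdots>r_k>0\}. \tag{4.1}$$

For points $x=(x_1,\ldots,x_k)$ and $y=x_{k+1}$ in $R^k$, let $A=A(x,y)$ be the matrix with columns $a_i=x_{i+1}-x_i$. Put

$$\phi(x,y,r)=\sum_{i=1}^kp_ix_i+r_ky=x_1+Ar .$$

Then $Y=\phi(\xi,\eta,r)$, where $\xi=(\xi_1,\ldots,\xi_k)$, $\eta\sim M_\theta F$, and $r$ are independent. If $K_\theta(x,y)$ denotes the law of $\phi(x,y,r)$, this says that

$$M_\theta F=\int Q_\theta(F,y)\,M_\theta F(dy),\qquad\text{where}\quad Q_\theta(F,y)=\int K_\theta(x,y)\,F^k(dx). \tag{4.2}$$

Suppose all $k+1$ points have norm at most $B$. For $1\le m\le k$,

$$\Big|\phi(x,y,r)-x_1-\sum_{i<m}r_ia_i\Big|\le2Br_m, \tag{4.3}$$

since the difference is $r_m(\zeta-x_m)$, with $\zeta$ a convex combination of $x_{m+1},\ldots,x_{k+1}$.

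Inequality (4.3) explains the form of (1.1). Once the first $m$ points are chosen, and the orders of magnitude of the weights are fixed, $Y$ lies in a box whose volume is of order

$$v_m(r)=r_1\cdots r_{m-1}\,r_m^{\,k-m+1}.$$

There are $n^m$ choices of these points from the sample. The boxes cannot fill space if $n^mv_m$ is small for some $m$. We shall prove that they fill it in the correct proportions if $n^mv_m$ is large for every $m$.

To make the two cases precise, set

$$B=\exp\{(\log n)^{1/2}\},\qquad L=B^\kappa,$$

where $\kappa$, depending only on $k$, will be taken large. No exponent $c$ will depend on $\kappa$. Define

$$G=\{r\in\Delta:\ v_m\ge(L/n)^m\text{ and }p_m\ge r_{m-1}/B\text{ for every }m\le k\},$$

$$H=\{r\in\Delta:\ v_m<(nL)^{-m}\text{ for some }m\le k\}.$$

We have $-\theta\log v_m=\sum_{i\le m}(k+1-i)E_i$, and $\mathbb P[p_m<r_{m-1}/B]=1-(1-1/B)^\theta\le C/B$. Therefore

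$$\pi_\theta(H)=\Psi(\theta\log(nL)),\qquad 0\le\pi_\theta(G^c)-\Psi(\theta\log(n/L))\le C/B. \tag{4.4}$$

Finally, we truncate the population. Let

$$S=\{z:|z|\le B,\ f(z)\le B\},\qquad \varepsilon_n=B^{-1}+\Pi(S^c),$$

so that $\varepsilon_n\to0$. For $|y|\le B$, let

$$R_y=\{x\in S^k:\ |\det A(x,y)|\ge B^{-k(k+1)}\}.$$

**Lemma 4.1** If $|y|\le B$, then $\Pi^k(R_y^c)\le C\varepsilon_n$, and $\|A(x,y)^{-1}\|\le CB^c$ for $x\in R_y$.

**Proof.** The quantity $|\det A|$ is the product, over $i\le k$, of the distance from $x_i$ to the affine hull of $y,x_1,\ldots,x_{i-1}$. This hull lies in a hyperplane. The points of $S$ within distance $B^{-k-1}$ of a hyperplane have probability at most $B\cdot2B^{-k-1}(2B)^{k-1}=2^k/B$. This proves the first assertion. The second follows from $\|A^{-1}\|\le\|A\|^{k-1}/|\det A|$ and $\|A\|\le CB$. ∎

**Lemma 4.2** If $A=A(x,y)$ is invertible, then

$$d_{TV}\big(K_\theta(x,y),K_\theta(x,y')\big)\le C\,|A^{-1}(y'-y)| .$$

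Also, $d_{TV}(\pi_\theta,\pi_{\theta'})\le k(1-\theta/\theta')$ for $\theta\le\theta'$.

**Proof.** Put $u=A^{-1}(y'-y)$ and $t=|u|$. We may suppose $t\le1/4$. Since $\phi(x,y',r)=\phi(x,y,r')$ with $r'=r+r_ku$, it suffices to compare the laws of $r$ and $r'$.

The linear map $r\mapsto r'$ has determinant $1+u_k\ge1-t$, and $|r_i'/r_i-1|\le t$ on $\Delta$. The event that $r_i<(1-2t)r_{i-1}$ for all $i\le k$ has probability $(1-2t)^{k\theta}$. On this event, $r'\in\Delta$, and by (4.1),

$$g_\theta(r')(1+u_k)\ge(1-t)^{\theta+k+1}g_\theta(r).$$

The two laws thus have common mass at least $(1-t)^{\theta+k+1}(1-2t)^{k\theta}\ge1-Ct$. The last assertion follows from $g_\theta\ge(\theta/\theta')^kg_{\theta'}$. ∎

## 5. THE SMOOTH PART

Fix $\theta$ and $|y|\le B$. For $x\in R_y$, let $h(x;z)$ be the density in $z$ of $\phi(x,y,r)$ on the event $r\in G$:

$$h(x;z)=(g_\theta1_G)\big(A^{-1}(z-x_1)\big)\,/\,|\det A| .$$

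Put $h=0$ for $x\notin R_y$. Then $\int h\,dz\le1$, and $h$ vanishes for $|z|>B$. For $I\subset\{1,\ldots,k\}$, let $h_I$ be the result of integrating out the $x_i$, $i\notin I$, with respect to $\Pi$. Write

$$\bar h=\int h\,d\Pi^k,\qquad h_n=\int h\,dF_n^k .$$

The next lemma is the central estimate.

**Lemma 5.1** For every nonempty $I$, we have $h_I\le CB^c\,n^{|I|}/L$ almost everywhere.

**Proof.** Let $m\ge0$ be the largest integer such that $\{1,\ldots,m\}\subset I$. If $m=k$, the bound follows from (4.1), the definition of $R_y$, and the inequality $r_1\cdots r_k\ge(L/n)^k$ on $G$.

Suppose $m<k$, so that $x_{m+1}$ is integrated out. It is enough to bound that one integral with all the other points fixed. Given $r\in G$, the vector $\phi$ is a constant plus $p_{m+1}x_{m+1}$, where $p_{m+1}\ge r_m/B$. Since $f\le B$ on $S$, its density on the event $x\in R_y$ is at most $B^{k+1}r_m^{-k}$. For $m=0$ this is the bound $B^{k+1}$, which suffices because $n^{|I|}\ge L$.

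For $1\le m<k$, we also use (4.3), and obtain

$$\int h(x;z)\,\Pi(dx_{m+1})\le B^{k+1}\int_{G\cap J}r_m^{-k}\,g_\theta(r)\,dr, \tag{5.1}$$

where

$$J=\Big\{r:\ \Big|z-x_1-\sum_{i<m}r_ia_i\Big|\le2Br_m\Big\}.$$

The columns $a_1,\ldots,a_{m-1}$ do not involve $x_{m+1}$. The left side of (5.1) is zero unless some value of $x_{m+1}$ puts $x$ in $R_y$. In that case, Lemma 4.1 gives $|\sum_{i<m}t_ia_i|\ge|t|/(CB^c)$ for all $t\in R^{m-1}$. Consequently, for given $r_m$, membership in $J$ confines $(r_1,\ldots,r_{m-1})$ to a set of volume at most $CB^cr_m^{m-1}$. (For $m=1$, read this volume as one.) On $G$,

$$\frac{r_m^{-k}}{r_1\cdots r_{m-1}}=\frac{r_m^{1-m}}{v_m}\le r_m^{1-m}\,\frac{n^m}{L}.$$

Integrating first over $r_1,\ldots,r_{m-1}$, we bound (5.1) by

$$CB^c\,\frac{n^m}{L}\int_{1>r_m>\cdots>r_k>0}\frac{\theta^kr_k^\theta}{r_m\cdots r_k}\,dr_m\cdots dr_k=CB^c\,\frac{n^m}{L}\,\theta^{m-1}.$$

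Since $m\le|I|$ and $\theta\le\theta_0$, the lemma follows. ∎

We now allow the sample to vary. The use of bounded differences for an $L^1$ error follows Devroye (1991).

**Lemma 5.2** If $\kappa$ is large enough, then, over the distribution of the sample,

$$\mathbb P\big[\|h_n-\bar h\|_1>C/B\big]\le\exp\{-n/(2k^2B^2)\}.$$

**Proof.** The kernel $h$ vanishes when two of the $x_i$ coincide. Hence $h_n$ is $n(n-1)\cdots(n-k+1)/n^k$ times the U-statistic $U$ formed from the symmetrized kernel. In particular, $\|h_n-U\|_1\le k^2/n$.

By Hoeffding (1948), the variance of a U-statistic of order $k$ is at most $C\sum_{j=1}^kn^{-j}\sigma_j^2$, where $\sigma_j^2$ is the variance of the conditional expectation of its symmetric kernel given $j$ arguments. That conditional expectation is here an average of functions $h_I$ with $|I|=j$. Since $\int\mathbb E\,h_I\,dz\le1$, Lemma 5.1 gives

$$\int\operatorname{Var}U(z)\,dz\le C\sum_{I\ne\emptyset}n^{-|I|}\int\mathbb E\,h_I^2\,dz\le CB^c/L .$$

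By the Cauchy–Schwarz inequality on $|z|\le B$,

$$\mathbb E\|U-\bar h\|_1\le(CB^{k+c}/L)^{1/2}\le C/B,$$

provided $\kappa\ge k+c+2$.

Changing one observation changes $\|h_n-\bar h\|_1$ by at most $2k/n$. A function of $n$ independent variables with differences bounded by $\ell$ exceeds its mean by $t$ with probability at most $\exp\{-2t^2/(n\ell^2)\}$ (McDiarmid 1989). Take $t=1/B$. ∎

For any $y$, let $q_{\theta,y}$ be the density of $\phi(\xi,y,r)$ on the event $r\in G$, when $\xi\sim\Pi^k$. Put

$$q_\theta=\int q_{\theta,y}\,M_\theta\Pi(dy).$$

Thus $q_\theta$ is the part of $M_\theta\Pi$ that comes from weights in $G$, and its mass is $\pi_\theta(G)$. The next result shows that $M_\theta F_n$ nearly dominates it.

**Lemma 5.3** Eventually, for all $\theta\le\theta_0$,

$$[q_\theta-M_\theta F_n]_+\le C\varepsilon_n+\tau_n(\theta), \tag{5.2}$$

where $\sup_{\theta\le\theta_0}\tau_n(\theta)\to0$ with probability one. If $f$ has an integrable weak gradient, then also $\sup_{\theta\le\theta_0}\tau_n(\theta)/\theta\to0$.

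**Proof.** Choose a $1/n$-net of the ball $|y|\le B$, contained in the ball and having at most $(3nB)^k$ points. Let $y^*$ be a nearest net point to $y$. We claim that eventually

$$[q_{\theta,y^*}-Q_\theta(F_n,y)]_+\le C\varepsilon_n\qquad\text{for all }\theta\le\theta_0,\ |y|\le B. \tag{5.3}$$

First let $\theta$ be a multiple of $n^{-2}$ in $[1/n,\theta_0]$, and form $h$ from $\theta$ and $y^*$. There are only polynomially many such pairs. By Lemma 5.2 and the Borel–Cantelli lemma, eventually $\|h_n-\bar h\|_1\le C/B$ for all of them. By Lemma 4.1, $\|q_{\theta,y^*}-\bar h\|_1\le C\varepsilon_n$. Moreover,

$$h_n\le\int_{R_{y^*}}K_\theta(x,y^*)\,F_n^k(dx),\qquad \int_{R_{y^*}}K_\theta(x,y)\,F_n^k(dx)\le Q_\theta(F_n,y).$$

By Lemmas 4.1 and 4.2, these two integrals differ in norm by at most $CB^c/n\le1/B$. This proves (5.3) on the grid.

Rounding any other $\theta\in[1/n,\theta_0]$ up to the grid changes each measure in (5.3) by at most $C/n$, by Lemma 4.2. For $\theta<1/n$, the whole mass of $q_{\theta,y^*}$ is at most $\mathbb P[r_1^k\ge1/n]\le n^{-1}\log n\le1/B$. So (5.3) holds.

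Let $\omega(t)=\sup_{|u|\le t}\|f(\cdot+u)-f\|_1$. Conditioning on everything but $\xi_1$ gives

$$\|q_{\theta,y}-q_{\theta,y'}\|_1\le\mathbb E\,\omega\big(r_1|y-y'|/(1-r_1)\big).$$

By (2.2), we can couple $\eta_n\sim M_\theta F_n$ with $\eta\sim M_\theta\Pi$, independently of $r$, so that $D=|\eta_n-\eta|+1/n$ has mean at most $w_n=W(F_n,\Pi)+1/n$. Eventually $\mathbb P[|\eta_n|>B]\le B^{-1}\int|x|\,dF_n\le C/B$. Averaging (5.3) over this coupling, and using (4.2), proves (5.2) with

$$\tau_n(\theta)=\mathbb E\,\omega\big(r_1D/(1-r_1)\big).$$

Now $w_n\to0$, the function $\omega$ is bounded with $\omega(0+)=0$, and $r_1$ is stochastically increasing in $\theta$. Hence $\tau_n\to0$ uniformly.

If $\nabla f$ is integrable, then $\omega(t)\le\min(2,Ct)$. The density of $r_1$ is at most $\theta/t$, so Jensen's inequality and dominated convergence give

$$\frac{\tau_n(\theta)}{\theta}\le\int_0^1\min\Big(2,\frac{Ctw_n}{1-t}\Big)\frac{dt}{t}\longrightarrow0 .\qquad∎$$

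## 6. THE SPIKES

**Lemma 6.1** If $\kappa$ is large enough, there is eventually a Borel set $N_n$, depending on the data but not on $\theta$, of volume at most $B^{-k-2}$, such that for all $\theta\le\theta_0$,

$$M_\theta F_n(N_n)\ge\pi_\theta(H)-C/B,\qquad M_\theta\Pi(N_n)\le C\varepsilon_n .$$

**Proof.** Take $F=F_n$. By Markov's inequality, eventually $\xi_1,\ldots,\xi_k,\eta$ all have norm at most $B$, outside an event of probability $C/B$. Suppose that they do, and that $r\in H$.

Let $m$ be the first index with $v_m<(nL)^{-m}$. For $j<m$, we have $r_j\ge v_j\ge(nL)^{-k}$. Hence $s_j/2<r_j\le s_j$ for one of at most $C\log n$ powers of two, $s_j$. It follows that $r_m\le s_m$, where $s_m$ is defined by

$$s_1\cdots s_{m-1}\,s_m^{\,k-m+1}=2^{m-1}(nL)^{-m}.$$

Given the values $x_1,\ldots,x_m$ of the first $m$ draws, choose an orthonormal basis $e_1,\ldots,e_k$ with $a_i\in\operatorname{span}(e_1,\ldots,e_i)$ for $i<m$. By (4.3),

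$$|e_j^T(Y-x_1)|\le2kBs_j\quad(j<m),\qquad |e_j^T(Y-x_1)|\le2Bs_m\quad(j\ge m).$$

So $Y$ lies in a box of volume at most $CB^k(nL)^{-m}$, determined by $x_1,\ldots,x_m$ and $s_1,\ldots,s_{m-1}$.

Let $N_n$ be the union of all these boxes. For each $m$ there are at most $n^m(C\log n)^{m-1}$ of them. The total volume is therefore at most $CB^k(\log n)^{k-1}/L$, which is below $B^{-k-2}$ if $\kappa\ge2k+3$. This proves the first inequality.

For the second, take $F=\Pi$. On the event $\{\xi_1\in S,\ p_1\ge1/B\}$, the density of $Y$ is at most $B^{k+1}$. The complementary event has probability at most $C\varepsilon_n$. ∎

The smooth part and the spikes account for nearly all the mass. Let $\rho_\theta$ and $\rho_{n,\theta}$ be the densities of $M_\theta\Pi$ and $M_\theta F_n$. The latter exists for $n>k$, since the data then affinely span $R^k$ with probability one. Put

$$\delta_n(\theta)=\varepsilon_n+\tau_n(\theta)+\Psi(\theta\log(n/L))-\Psi(\theta\log(nL)).$$

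**Lemma 6.2** Eventually, for all $\theta\le\theta_0$,

$$\int_{N_n^c}|\rho_{n,\theta}-q_\theta|\le C\delta_n(\theta). \tag{6.1}$$

Consequently, for every probability density $u$,

$$\Big|\,d_{TV}(u,\rho_{n,\theta})-\int(u-q_\theta)_+\Big|\le C\delta_n(\theta)+\int_{N_n}u. \tag{6.2}$$

**Proof.** We have

$$\int_{N_n^c}|\rho_{n,\theta}-q_\theta|=\int_{N_n^c}(\rho_{n,\theta}-q_\theta)+2\int_{N_n^c}(q_\theta-\rho_{n,\theta})_+ .$$

By Lemma 6.1 and the inequality $q_\theta\le\rho_\theta$, the first term on the right is at most $1-\pi_\theta(H)-\pi_\theta(G)+C\varepsilon_n$. Now apply (4.4) to this bound, and Lemma 5.3 to the second term.

For (6.2), write the distance as $\int(u-\rho_{n,\theta})_+$, and use (6.1) outside $N_n$. On $N_n$, both integrands lie between $0$ and $u$. ∎

## 7. THE LARGE-SAMPLE LIMIT AND CONSISTENCY

**Theorem 7.1** Suppose $\Pi$ has a density on $R^k$ and a finite mean. With probability one, for every finite $\theta_0$,

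$$\sup_{0<\theta\le\theta_0}\big|\,d_{TV}(T_\theta F_n,T_\theta\Pi)-\Psi_k(\theta\log n)\,\big|\longrightarrow0 .$$

If $\Pi$ has a finite variance, the supremum may be taken over all $\theta>0$.

**Proof.** It suffices to consider integer $\theta_0$. The function $s\mapsto\Psi(e^s)$ is uniformly continuous on the line, and $\log L/\log n\to0$. By (4.4) and Lemma 5.3, uniformly in $\theta\le\theta_0$,

$$\delta_n(\theta)\to0,\qquad \pi_\theta(G^c)-\Psi(\theta\log n)\to0. \tag{7.1}$$

Apply (6.2) with $u=\rho_\theta$. Since $\rho_\theta\ge q_\theta$, we have $\int(\rho_\theta-q_\theta)_+=\pi_\theta(G^c)$. By Lemma 6.1, $\int_{N_n}\rho_\theta\le C\varepsilon_n$. So, uniformly in $\theta\le\theta_0$,

$$d_{TV}(M_\theta F_n,M_\theta\Pi)=\Psi(\theta\log n)+o(1).$$

It remains to restore the dilation, $\mathcal D_n(z)=\bar X+(1+\theta)^{1/2}(z-\bar X)$. Its inverse carries $T_\theta F_n$ to $M_\theta F_n$. It carries $T_\theta\Pi$ to the translate of $M_\theta\Pi$ by $\{1-(1+\theta)^{-1/2}\}(\bar X-\mu)$. This translate is within $\mathbb E\,\omega(|\bar X-\mu|/p_1)$ of $M_\theta\Pi$, and that bound tends to zero uniformly in $\theta\le\theta_0$. Total variation is invariant under $\mathcal D_n$, so the first assertion follows.

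For the second, use Theorem 3.1 on $\theta\ge1$, where $\Psi(\theta\log n)\le\Psi(\log n)\to0$. ∎

In the results that follow, one null set serves for all sequences $\theta_n$. The sequences may therefore depend on the data.

**Corollary 7.1** (The transition) Suppose $\Pi$ has a density $f$ and a finite mean. With probability one, whenever $\theta_n\to0$ and $\theta_n\log n\to\lambda\in[0,\infty]$,

$$d_{TV}(T_{\theta_n}F_n,\Pi)\to\Psi_k(\lambda).$$

Moreover, there are sets $N_n'$, of volume tending to zero, for which the density $\hat f_n$ of the estimate satisfies

$$\int_{R^k\setminus N_n'}\big|\hat f_n-\{1-\Psi_k(\lambda)\}f\big|\to0 .$$

**Proof.** Let $f_{a,u}$ be the density of $aX_1+u$. The map $(a,u)\mapsto f_{a,u}$ is continuous into $L^1$ for $a>0$. For $F=\Pi$, write

$$Y=(1-r_1)\xi_1+r_1\zeta. \tag{7.2}$$

Here $\xi_1$ is independent of $(r,\zeta)$, and $\mathbb E[\,|\zeta|\mid r\,]\le\int|x|\,d\Pi$.

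As $\theta\to0$, we have $(r_1,r_1\zeta)\to0$ in probability. Conditioning on $(r,\zeta)$ shows that $d_{TV}(T_\theta\Pi,\Pi)\to0$, and that $\|q_\theta-\pi_\theta(G)f\|_1\to0$ uniformly in $n$. The first assertion now follows from Theorem 7.1. The second follows from (6.1) and (7.1), with $N_n'=\mathcal D_nN_n$, since $\mathcal D_n$ tends to the identity. ∎

**Corollary 7.2** (Consistency) Suppose $\Pi$ has a density and a finite variance. With probability one, the following are equivalent for every positive sequence $\theta_n$:

(i) $d_{TV}(T_{\theta_n}F_n,\Pi)\to0$.

(ii) $\theta_n\log n\to\infty$, and $T_\theta\Pi=\Pi$ at every limit point $\theta\in[0,\infty]$ of the sequence.

If $\Pi$ is nonnormal and has all moments finite, (ii) reduces to

$$\theta_n\to0\qquad\text{and}\qquad\theta_n\log n\to\infty. \tag{7.3}$$

If $\Pi$ is normal, (ii) says that $\theta_n\log n\to\infty$ and that there are no limit points other than $0$ and $\infty$.

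**Proof.** Consider any subsequence along which $\theta_n\to\theta$ and $\theta_n\log n\to\lambda$ in $[0,\infty]$. If $\theta=0$, the error tends to $\Psi_k(\lambda)$, by Corollary 7.1. If $\theta>0$, it tends to $d_{TV}(T_\theta\Pi,\Pi)$, by Theorem 3.1. This proves the equivalence.

Clearly $T_\infty\Pi=\Pi$ exactly when $\Pi$ is normal. Suppose that $T_\theta\Pi=\Pi$ for some $0<\theta<\infty$, and take $\mu=0$. Jensen's inequality, applied to (7.2) given $(r_1,\xi_1)$, yields for $s\ge1$

$$\int|x|^s\,d\Pi\ \ge\ (1+\theta)^{s/2}\,\frac{\Gamma(s+1)\Gamma(\theta+1)}{\Gamma(s+\theta+1)}\int|x|^s\,d\Pi .$$

The coefficient on the right tends to infinity with $s$. So some moment of $\Pi$ is infinite. ∎

## 8. THE BEST ATTAINABLE RATE

Assume now that $f$ has a weak gradient satisfying

$$\int(1+|x|)\,|\nabla f(x)|\,dx<\infty. \tag{8.1}$$

Then $(a,u)\mapsto f_{a,u}$ is Lipschitz into $L^1$ on $[1/2,2]\times R^k$. As $(a,u)\to(1,0)$,

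$$f_{a,u}=f-(a-1)\operatorname{div}(zf)-u^T\nabla f+o(|a-1|+|u|)\quad\text{in }L^1. \tag{8.2}$$

Both facts follow by differentiation for smooth functions of compact support, and such functions are dense in the norm $\int\{|f|+(1+|x|)|\nabla f|\}$. In particular,

$$\|f_{1-t,\,ty}-f\|_1\le Ct(1+|y|),\qquad 0<t<1, \tag{8.3}$$

the bound being trivial for $t>1/2$.

Let $f^{(t)}$ be the density of $(1-t)X_1+tX_2$. Define the bias function

$$b=\int_0^1\big(f^{(t)}-f\big)\frac{dt}{t}-\frac12\operatorname{div}\{(z-\mu)f\}. \tag{8.4}$$

By (8.3), the integral converges in $L^1$. Also $\int b=0$.

**Theorem 8.1** Suppose $\Pi$ has a finite mean and a density satisfying (8.1). With probability one, for every sequence satisfying (7.3),

$$d_{TV}(T_{\theta_n}F_n,\Pi)=\int\big(n^{-\theta_n/k}f-\theta_nb\big)_+\ +\ o\big(\theta_n+n^{-\theta_n/k}\big).$$

**Proof.** Write $\theta=\theta_n$ and $\psi=n^{-\theta/k}$. Let $u_n$ be the density of the image of $\Pi$ under $\mathcal D_n^{-1}$. The distance to be found is $d_{TV}(u_n,\rho_{n,\theta})$, to which we apply (6.2).

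We first bound the errors there. By the Sobolev inequality, $f\in L^{k/(k-1)}$, with $f$ bounded when $k=1$. Hence

$$\varepsilon_n\le CB^{-1/k}=o(1/\log n)=o(\theta).$$

Also $\int_{N_n}u_n\le\Pi(S^c)+CB\operatorname{vol}(N_n)\le C\varepsilon_n$, and $\tau_n(\theta)=o(\theta)$ by Lemma 5.3. Next,

$$\Psi\big(\theta\log(nL^{\pm1})\big)=\psi+o(\theta+\psi).$$

Indeed, when $\theta\le(\log n)^{-3/4}$, we have $L^\theta\to1$, and (2.3) applies. For larger $\theta$, both $\psi$ and the left side are $O(\exp\{-(\log n)^{1/4}/(2k)\})=o(\theta)$. It follows from (4.4) and (6.2) that

$$\pi_\theta(G^c)=\psi+o(\theta+\psi),\qquad d_{TV}(u_n,\rho_{n,\theta})=\int(u_n-q_\theta)_++o(\theta+\psi). \tag{8.5}$$

We now expand $u_n-q_\theta=(u_n-\rho_\theta)+(\rho_\theta-q_\theta)$ in $L^1$. By (8.2) and $\bar X\to\mu$,

$$u_n=f+\tfrac12\theta\operatorname{div}\{(z-\mu)f\}+o(\theta).$$

Let $f_\theta^{(t)}$ be the density of $(1-t)X_1+t\eta$, with $\eta\sim M_\theta\Pi$ independent of $X_1$. By (7.2),

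$$\rho_\theta-f=\theta\int_0^1t^\theta\big(f_\theta^{(t)}-f\big)\frac{dt}{t}.$$

Here $\|f_\theta^{(t)}-f\|_1\le Ct$ by (8.3), and $f_\theta^{(t)}\to f^{(t)}$ for each $t$ by (2.2). Dominated convergence gives

$$u_n-\rho_\theta=-\theta b+o(\theta). \tag{8.6}$$

For the other difference, (7.2) and (8.3) give, for any $0<\gamma<1$,

$$\|\rho_\theta-q_\theta-\pi_\theta(G^c)f\|_1\le C\,\mathbb E[r_1;\,r\notin G]\le C\gamma\,\pi_\theta(G^c)+C\,\mathbb P[r_1>\gamma,\ r\notin G].$$

The conditions on the $p_m$ in the definition of $G$ fail with probability at most $C/B=o(\theta)$. If a condition on $v_m$ fails, then $r_k^k\le v_m<L/n$. When also $r_1>\gamma$, this forces

$$E_2+\cdots+E_k>\theta\{k^{-1}\log(n/L)+\log\gamma\}.$$

The right side tends to infinity. This event is independent of $r_1$, and $\mathbb P[r_1>\gamma]\le\theta\log(1/\gamma)$. So $\mathbb P[r_1>\gamma,\ r\notin G]=o(\theta)$ for each $\gamma$. Letting $\gamma\to0$, we obtain

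$$\rho_\theta-q_\theta=\psi f+o(\theta+\psi).$$

Substituting this and (8.6) in (8.5) completes the proof. ∎

**Corollary 8.1** Suppose $\Pi$ is nonnormal, has all moments finite, and has a density satisfying (8.1). Then $\|b\|_1>0$, and with probability one,

$$\inf_{\theta>0}d_{TV}(T_\theta F_n,\Pi)\ \sim\ \frac k2\,\|b\|_1\,\frac{\log\log n}{\log n}.$$

This error is attained asymptotically by $\theta_n=k\log\log n/\log n$, a choice that does not depend on the population.

**Proof.** Take $\mu=0$. For smooth $\varphi$ of compact support,

$$\int\varphi b=\int_0^1\mathbb E\big[\varphi((1-t)X_1+tX_2)-\varphi(X_1)\big]\frac{dt}{t}+\tfrac12\,\mathbb E\big[X_1^T\nabla\varphi(X_1)\big].$$

Let $\varphi$ run through smooth truncations of $z_1^4$ whose gradients are bounded by $C|z|^3$. Write $m_2,m_4$ for the moments of the first coordinate. By dominated convergence, the right side tends to

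$$\big(-\tfrac{11}{6}m_4+\tfrac12m_2^2\big)+2m_4=\tfrac16m_4+\tfrac12m_2^2>0 .$$

So $b\ne0$.

Since $\int b=0$, for positive $\psi$ and $\theta$ we have

$$\max\big(\psi,\ \tfrac12\theta\|b\|_1\big)\le\int(\psi f-\theta b)_+\le\psi+\tfrac12\theta\|b\|_1. \tag{8.7}$$

The stated $\theta_n$ gives $\psi=1/\log n=o(\theta_n)$. Theorem 8.1 then shows that it has the stated error.

Conversely, choose $\theta_n$ whose error is within $1/n$ of the infimum. This sequence is consistent, so it satisfies (7.3), by Corollary 7.2. By Theorem 8.1 and (8.7), its error is at least

$$(1-o(1))\max\big(n^{-\theta_n/k},\ \tfrac12\theta_n\|b\|_1\big).$$

Fix $0<\gamma<1$. If $\theta_n\le(1-\gamma)k\log\log n/\log n$, the first entry is at least $(\log n)^{\gamma-1}$, which is of larger order than the error already attained. So eventually $\theta_n$ exceeds this value, and the second entry gives the lower bound as $\gamma\to0$. ∎

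## 9. DISCUSSION

Condition (7.3) plays the part of Devroye's bandwidth conditions, but the admissible range is much narrower. The effective bandwidth $r_1$ is random, and for small $\theta$ it is spread over many orders of magnitude. It falls below the spacing $n^{-1/k}$ of the data with probability $n^{-\theta/k}$, while the bias is of order $\theta$. The logarithmic rate comes from balancing these two quantities. Smoothness beyond (8.1) does not improve it for the populations of Corollary 8.1.

DGB observe that the density of their estimate is finite at the dilated data points only when $\beta\ge k/(n-1)$, which forces $\theta>k$. By Corollary 7.2, no such choice is consistent for a nonnormal population density with all moments finite. For these populations, every consistent choice eventually has poles at all $n$ points. Corollary 7.1 shows that the poles are nevertheless asymptotically harmless in total variation under (7.3).

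We have not classified the heavy-tailed solutions of $T_\theta\Pi=\Pi$ that condition (ii) of Corollary 7.2 allows. This is a fixed-point equation for a smoothing transform, of the kind studied by Iksanov and Meiners (2015). Nor have we treated the variants in Section 10 of DGB, in which the parameter measure has a continuous component. That component brings in a second smoothing scale, and it would be interesting to know how it changes $\Psi_k$.

## REFERENCES

Choudhuri, N. (1998), "Bayesian bootstrap credible sets for multidimensional mean functional," *Ann. Statist.*, 26, 2104–2127.

Cifarelli, D. M., and Regazzini, E. (1990), "Distribution functions of means of a Dirichlet process," *Ann. Statist.*, 18, 429–442.

Devroye, L. (1983), "The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates," *Ann. Statist.*, 11, 896–904.

_____ (1991), "Exponential inequalities in nonparametric estimation," in *Nonparametric Functional Estimation and Related Topics*, ed. G. Roussas, Dordrecht: Kluwer, 31–44.

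Dickey, J. M., Garthwaite, P. H., and Bian, G. (1989), "An elementary continuous-type nonparametric distribution estimate," Technical Report No. 525, School of Statistics, University of Minnesota.

Ferguson, T. S. (1973), "A Bayesian analysis of some nonparametric problems," *Ann. Statist.*, 1, 209–230.

Gasparini, M. (1995), "Exact multivariate Bayesian bootstrap distributions of moments," *Ann. Statist.*, 23, 762–768.

Guglielmi, A., and Tweedie, R. L. (2001), "Markov chain Monte Carlo estimation of the law of the mean of a Dirichlet process," *Bernoulli*, 7, 573–592.

Hoeffding, W. (1948), "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, 19, 293–325.

Iksanov, A., and Meiners, M. (2015), "Fixed points of multivariate smoothing transforms with scalar weights," *ALEA*, 12, 69–114.

Letac, G., and Piccioni, M. (2018), "Dirichlet curves, convex order and Cauchy distribution," *Bernoulli*, 24, 1–29.

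Lijoi, A., and Regazzini, E. (2004), "Means of a Dirichlet process and multiple hypergeometric functions," *Ann. Probab.*, 32, 1469–1495.

Lo, A. Y. (1987), "A large sample study of the Bayesian bootstrap," *Ann. Statist.*, 15, 360–375.

McDiarmid, C. (1989), "On the method of bounded differences," in *Surveys in Combinatorics, 1989*, Cambridge: Cambridge University Press, 148–188.

Rubin, D. B. (1981), "The Bayesian bootstrap," *Ann. Statist.*, 9, 130–134.

Rzeszut, M., and Wojciechowski, M. (2025), "B-splines approximate the Gaussian density and Hermite functions in Schwartz seminorms," arXiv:2507.04507.

Sethuraman, J. (1994), "A constructive definition of Dirichlet priors," *Statistica Sinica*, 4, 639–650.

Weng, C.-S. (1989), "On a second-order asymptotic property of the Bayesian bootstrap mean," *Ann. Statist.*, 17, 705–710.
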